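# Optimal Quantum Gradient Estimation from the Equivalence of Regression and Gradient Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum optimization routines often see their objective only through a phase oracle, which makes gradients expensive. Suppose the order-$k$ partial derivatives of $f:\mathbb R^d\to\mathbb R$ are bounded by $\frac12c^k(k!)^s$. For $s\le 1/2$, estimating the gradient to coordinatewise accuracy $\epsilon$ is known to take $\tilde\Theta(c\sqrt d/\epsilon)$ queries. For $1/2<s\le1$, the best bounds have been $\Omega(c\sqrt d/\epsilon)$ and $\tilde O(cd^s/\epsilon)$. We close this gap: the complexity is $\tilde\Theta(c\sqrt d/\epsilon)$ for every $s\ge0$, including classes of non-analytic functions. The proof rests on an observation from the theory of model explanations, that a local regression slope is an averaged gradient. We estimate the slope in its regression form, which needs no smoothness, and bound its bias in its gradient form. We also determine, up to logarithmic factors, the complexity for every finite order of smoothness $k\ge2$, and for Hessians at high accuracy.

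## 1 Introduction

Gradient estimation is a basic subroutine of quantum algorithms for optimization, tomography and reinforcement learning. In these applications, the objective is often the probability of a measurement outcome, so precise function values are costly. Phase oracles model this cost.

Jordan (2005) showed that all coordinates of a gradient can be read off at once if the function is nearly linear. Gilyén, Arunachalam and Wiebe (2019) enlarged the region of near-linearity by central differences, and obtained the optimal bound $\tilde\Theta(c\sqrt d/\epsilon)$ for Gevrey order $s=1/2$. Cornelissen (2019, Table 1) extended the lower bound to all $s\ge0$ and all $\ell_p$ norms. For $1/2<s\le1$, however, his upper bound is $\tilde O(cd^s/\epsilon)$. At $s=1$, the order of general real analytic functions, this is no better than treating the coordinates one at a time. Both analyses sum a multivariate Taylor series, which need not converge when $s>1$. We know of no later improvement.

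We take a different route, suggested by Agarwal et al. (2021). They used Stein's lemma to show that two explanation methods agree in expectation: C-LIME, which regresses function values on random perturbations, and SmoothGrad, which averages gradients over them. Any property of one method therefore holds for the other. We apply this principle to quantum query complexity, with the following results.

- All $d$ regression coefficients of an arbitrary bounded function can be estimated to accuracy $\epsilon$ with $\tilde O(1/\epsilon)$ queries (Theorem 2).
- Gradient estimation in $\ell_p$ takes $\tilde\Theta(cd^{1/2+1/p}/\epsilon)$ queries for every Gevrey order (Theorem 3). This is our main result.
- The $\sqrt d$ rate needs only two bounded derivatives. We give tight bounds for each finite order of smoothness (Theorem 4).
- Hessian estimation takes $\tilde\Theta(c^2d^{3/2}/\epsilon)$ queries when $\epsilon\le c^2/(2000\sqrt d)$ (Theorem 5). The previous lower bound was linear in $d$.

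The main text gives proof sketches, and the appendices give complete proofs.

## 2 Preliminaries

For $f\in C^k(\mathbb R^d)$, let $M_k(f)=\max_{|\alpha|=k}\sup_x|\partial^\alpha f(x)|$. The Gevrey class $\mathcal G(s,c)$ consists of the smooth functions with
$$M_k(f)\le\tfrac12c^k(k!)^s\qquad\text{for all }k\ge0.$$

### 2.1 Quantum Gradient Estimation

An algorithm chooses a finite set $G\subset\mathbb R^d$. A query is a controlled application of
$$O_f:|x\rangle\mapsto e^{\mathrm if(x)}|x\rangle\qquad(x\in G)$$
or of its inverse. With probability at least $2/3$, the output must be within $\epsilon$ of $\nabla f(0)$ in $\ell_p$. We count only queries. Our lower bounds also allow fractional queries $e^{\mathrm i\tau f(x)}$ with $|\tau|\le1$.

### 2.2 C-LIME and SmoothGrad

Let $Z$ be a standard Gaussian vector. For Lipschitz $f$, Theorem 1 of Agarwal et al. (2021) gives
$$\sigma^{-1}\mathbb E[Zf(\sigma Z)]=\mathbb E[\nabla f(\sigma Z)].\tag{1}$$
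The left side is the least squares slope (C-LIME), and the right side is SmoothGrad.

We mostly perturb by random signs, which fit in one qubit each. For $a$ uniform on $\{\pm1\}^d$, the least squares slope at variance $t$ is
$$w(t)=t^{-1/2}\,\mathbb E[a\,f(\sqrt t\,a)].$$

### 2.3 Our Setting and Conventions

The oracle function satisfies $|f|\le1/2$. Implicit constants may depend on the smoothness order $s$ or $k$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $d$ and in the displayed quantity.

**Definition 1.** A function $F:\{\pm1\}^d\to\mathbb R$ has *weight at most $W$* if
$$F(a)=\sum_{x\in G}\kappa(a,x)f(x)$$
for known real coefficients satisfying $\sum_x|\kappa(a,x)|\le W$ for every $a$. Its regression coefficients are $\hat F_i=\mathbb E[a_iF(a)]$.

## 3 Equivalence and Estimation

Section 3.1 uses the gradient form of $w(t)$ to relate it to $\nabla f(0)$. Section 3.2 uses the regression form to estimate it.

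### 3.1 Equivalence

Let $X^{(i)}$ be obtained from $a$ by replacing coordinate $i$ with an independent uniform variable on $[-1,1]$.

**Theorem 1.** *For $f\in C^1$ we have $w_i(t)=\mathbb E[\partial_if(\sqrt t\,X^{(i)})]$. Moreover, for each $m\ge1$ and $T>0$ there are $t_1,\dots,t_m\in(0,T)$ and $\nu_1,\dots,\nu_m\in\mathbb R$ such that $\sum_j|\nu_j|t_j^{-1/2}\le5m/\sqrt T$ and, for all $f\in C^{2m+1}$,*
$$\Big\|\nabla f(0)-\sum_j\nu_jw(t_j)\Big\|_\infty\le\frac2{m!}\Big(\frac{Td}8\Big)^mM_{2m+1}(f).\tag{2}$$

*Proof sketch.* The first claim is Stein's identity for signs. Repeating the identity shows that each derivative in $t$ costs two derivatives of $f$ but only one factor of $d$. We then extrapolate to $t=0$. See Appendix A.1. ∎

The bound allows perturbations of size about $d^{-1/2}$ per coordinate, and it involves derivatives of a single order. A worst-case Taylor remainder would allow only about $d^{-1}$.

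### 3.2 Estimation

**Theorem 2.** *Let $F$ have weight at most $W$, and put $K=2+W/\epsilon$. With probability at least $1-\delta$, all of $\hat F_1,\dots,\hat F_d$ can be estimated within $\epsilon$ using*
$$O\big(K\log^2K\,\log(2d/\delta)\big)$$
*queries. No assumption on $f$ is needed beyond $|f|\le1/2$.*

*Proof sketch.* A signed combination of noise operators, of logarithmic total weight, nearly projects $F$ onto its linear part. Writing that projection into the phase gives nearly a product state, whose $i$th qubit is rotated in proportion to $\hat F_i$. See Appendix A.2. ∎

For $W=1$, generic multivariate mean estimation (Cornelissen et al., 2022) applied to $aF(a)$ gives $\tilde O(\sqrt d/\epsilon)$. Theorem 2 removes the factor $\sqrt d$.

## 4 Query Complexity Analysis

Combining the two theorems settles the Gevrey problem.

**Theorem 3.** *Fix $s\ge0$. Let $p\in[1,\infty]$, and suppose $R=cd^{1/p}/\epsilon\ge40e^{1+s}$. The query complexity of estimating $\nabla f(0)$ to $\ell_p$ error $\epsilon$ on $\mathcal G(s,c)$ is*
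$$\Omega\big(\sqrt d\,R\log^sR\big)\qquad\text{and}\qquad O\big(\sqrt d\,R\log^{s+1/2}R\,\log^3(dR)\big).$$

*Proof sketch.* Apply Theorem 2 to
$$F(a)=\sum_j\nu_jt_j^{-1/2}f(\sqrt{t_j}\,a).\tag{3}$$
Its weight is at most $5m/\sqrt T$, and its coefficient vector is $\sum_j\nu_jw(t_j)$. By (2), we can take $m\approx\log R$ and $T^{-1/2}=\tilde O(c\sqrt d)$. The lower bound is an adversary argument. See Appendix B. ∎

The Gevrey order thus affects only the power of a logarithm, and the lower bound shows that this effect is real. The restriction on $R$ is mild, since the zero vector is a correct answer when $R\le2$.

## 5 Additional Results

The proofs for this section are in Appendix C. First, finitely many derivatives suffice for the $\sqrt d$ rate.

**Theorem 4 (Finite smoothness).** *Fix $k\ge2$, and consider the functions $f\in C^k$ with $M_0(f)\le1/2$ and $M_k(f)\le B$. Put $\eta=\epsilon d^{-1/p}$, and suppose $R=(B/\eta^k)^{1/(k-1)}\ge800$. Estimating $\nabla f(0)$ to $\ell_p$ error $\epsilon$ takes $\tilde\Theta(\sqrt d\,R)$ queries.*

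Next we consider Hessians. With queries at real points, Zhang and Shao (2024) gave an $\tilde O(d^{3/2}/\epsilon)$ algorithm under a bound on directional derivatives. Their lower bound is linear in $d$, and they left open whether the algorithm can be improved.

**Theorem 5 (Hessians).** *Fix $s\ge0$, and let $d\ge2$ and $\epsilon\le c^2/2$. On $\mathcal G(s,c)$, all entries of $\nabla^2f(0)$ can be estimated within $\epsilon$ using $\tilde O(c^2d^{3/2}/\epsilon)$ queries.*

*If $\epsilon\le c^2/(2000\sqrt d)$, then $\Omega(c^2d^{3/2}/\epsilon)$ queries are necessary. This holds even when, for every $k$, all order-$k$ derivatives in unit directions are bounded by $c^k/2$.*

Finally, the method computes the Gaussian explanation itself.

**Proposition 1 (Explanations).** *Suppose $f$ has a known Lipschitz bound and $\sigma\epsilon\le1/2$. The vector (1) can be estimated to $\ell_\infty$ error $\epsilon$ with $\tilde O(1/(\sigma\epsilon))$ queries, independently of that bound.*

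## 6 Related Work

**Quantum differentiation.** The closest works are Gilyén, Arunachalam and Wiebe (2019), Cornelissen (2019), and Zhang and Shao (2024). Like them, we follow Jordan's plan of preparing a nearly linear phase. Writing expectations into phases also comes from the first of these. Zhang and Shao obtain smaller costs when complex points may be queried, which is a stronger model. Our readout is phase estimation in the style of Kitaev (1995) and Kimmel et al. (2015).

**Regression and smoothing.** Passing between the two forms of the slope is the idea we take from Agarwal et al. (2021). The non-Gaussian Stein identity is the zero-bias transformation of Goldstein and Reinert (1997). Sign perturbations and higher-order bias cancellation are classical in stochastic optimization (Spall, 1992; Polyak and Tsybakov, 1990). Lemma 5 is the device used by Bourgain and Milman (1987) to prove Pisier's bound on the Rademacher projection. De et al. (2019) use noise operators to access the linear part of a function in classical property testing.

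**Lower bounds.** Lemma 6 uses the adversary method (Ambainis, 2002). It refines Cornelissen's bound, which also uses a hypercube of gradients. The Hessian bound is a continuous form of the polynomial method (Beals et al., 2001). Childs (2026) and Augustino et al. (2026) also study the Fourier spectrum of an algorithm as a function of a hidden matrix. They track the rank of the frequencies, whereas we track their nuclear norm.

## 7 Future Work

Our upper and lower bounds differ by logarithmic factors, and we do not know the correct powers. The Hessian lower bound requires $\epsilon=O(c^2/\sqrt d)$, so the complexity at constant accuracy remains open.

## A Proofs of Section 3

### A.1 Equivalence

Call a random variable *admissible* if it is symmetric, takes values in $[-1,1]$, and has positive variance. Call a random vector admissible if its coordinates are independent and admissible.

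**Lemma 1 (Zero-bias identity).** *If $Y$ is admissible with variance $v$, there is an admissible $Y^*$ such that $\mathbb E[Y\phi(Y)]=v\,\mathbb E[\phi'(Y^*)]$ for all $\phi\in C^1(\mathbb R)$. If $Y$ is a random sign, then $Y^*$ is uniform on $[-1,1]$.*

*Proof.* Write $\phi(Y)=\phi(-1)+\int_{-1}^1\phi'(u)\mathbf 1_{Y>u}\,du$, multiply by $Y$, and take expectations. This gives the identity, with $Y^*$ having density $\mathbb E[Y\mathbf 1_{Y>u}]/v$. That function is nonnegative and almost everywhere even. Taking $\phi(u)=u$ shows that it integrates to one. For a random sign it equals $1/2$ on $(-1,1)$. ∎

**Lemma 2.** *Let $X$ be an admissible vector and $\phi\in C^{2m}(\mathbb R^d)$. Then $u(t)=\mathbb E\phi(\sqrt tX)$ is continuous for $t\ge0$, and $|u^{(m)}(t)|\le(d/2)^mM_{2m}(\phi)$ for $t>0$.*

*Proof.* Since $X$ is bounded, $u$ is continuous and we may differentiate under the expectation. Applying Lemma 1 to each coordinate, conditionally on the others, gives
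$$u'(t)=\frac1{2\sqrt t}\sum_j\mathbb E[X_j\,\partial_j\phi(\sqrt tX)]=\frac12\sum_j\operatorname{Var}(X_j)\,\mathbb E[\partial_j^2\phi(\sqrt t\,\tilde X^j)].$$
Here $\tilde X^j$ is $X$ with $X_j$ replaced by an independent copy of $X_j^*$. It is again admissible, so the step can be repeated. After $m$ steps there are $d^m$ terms, each at most $2^{-m}M_{2m}(\phi)$ in absolute value. ∎

For $1\le j\le m$, define
$$\theta_j=\frac{(2j-1)\pi}{2m},\qquad t_j=T\sin^2\frac{\theta_j}2,\qquad\nu_j=\frac{(-1)^{j-1}}m\cot\frac{\theta_j}2.$$

**Lemma 3.** *We have $\sum_j|\nu_j|t_j^{-1/2}\le5m/\sqrt T$, and hence $\sum_j|\nu_j|\le5m$. For $X$ and $\phi$ as in Lemma 2,*
$$\Big|\phi(0)-\sum_j\nu_j\,\mathbb E\phi(\sqrt{t_j}X)\Big|\le\frac2{m!}\Big(\frac{Td}8\Big)^mM_{2m}(\phi).$$

*Proof.* Since $\sin(\theta_j/2)\ge(2j-1)/(2m)$, we have $|\nu_j|t_j^{-1/2}\le4m(2j-1)^{-2}/\sqrt T$. The sum is therefore at most $\pi^2m/(2\sqrt T)<5m/\sqrt T$.

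Under the substitution $t=T(1-y)/2$, the nodes become the zeros $y_j=\cos\theta_j$ of the Chebyshev polynomial $C_m$, and $t=0$ becomes $y=1$. The Lagrange weights at that point are
$$\frac{C_m(1)}{C_m'(y_j)(1-y_j)}=\nu_j.$$
The leading coefficient of $C_m$ is $2^{m-1}$, so $\prod_jt_j=2(T/4)^m$. By the interpolation remainder formula, the error equals $|u^{(m)}(\xi)|\prod_jt_j/m!$ for some $\xi\in(0,T)$. Now apply Lemma 2. ∎

*Proof of Theorem 1.* Lemma 1 in coordinate $i$ gives $\mathbb E[a_if(\sqrt ta)]=\sqrt t\,\mathbb E[\partial_if(\sqrt tX^{(i)})]$. For (2), apply Lemma 3 with $\phi=\partial_if$ and $X=X^{(i)}$. ∎

### A.2 Estimation

A unitary $V$ *$\gamma$-encodes* a matrix $M$ if $\|(\langle0|\otimes I)V(|0\rangle\otimes I)-M\|\le\gamma$. We use two results of Gilyén, Su, Low and Wiebe (2019, Corollaries 71 and 62 of the arXiv version). Let $H$ be Hermitian and $0<\gamma\le1/2$.

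- **(a)** If $\|H\|\le1/2$, then $O(\log(1/\gamma))$ controlled calls to $e^{\pm\mathrm iH}$ give a $\gamma$-encoding of $(2/\pi)H$.
- **(b)** If $\|H\|\le1$, $t\ge1$, and $V$ is a $\gamma/(2t)$-encoding of $H$, then $O(t+\log(1/\gamma))$ controlled calls to $V^{\pm1}$ give a $\gamma$-encoding of $e^{\mathrm itH}$.

**Lemma 4.** *If $F$ has weight at most $W$, where $W\ge1$, then $2^{-d/2}\sum_ae^{\mathrm iF(a)}|a\rangle$ can be prepared, with ancillas in state $|0\rangle$, to Euclidean error $1/100$ using $O(W\log(2W))$ queries.*

*Proof.* Fix $x_0\in G$ and add a three-valued flag register. Define
$$|u_a\rangle=\sum_x\sqrt{\frac{|\kappa(a,x)|}W}\,|x,0\rangle+\beta_a|x_0,1\rangle,$$
$$|v_a\rangle=\sum_x\operatorname{sgn}\kappa(a,x)\sqrt{\frac{|\kappa(a,x)|}W}\,|x,0\rangle+\beta_a|x_0,2\rangle,$$
where $\beta_a\ge0$ makes both unit vectors. Then $\langle u_a|\operatorname{diag}(f)\otimes I|v_a\rangle=F(a)/W$.

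Controlled on $a$, prepare $|v_a\rangle$, apply the encoding from (a) for $O_f$, and undo the preparation of $|u_a\rangle$. This encodes $\frac2{\pi W}\operatorname{diag}(F)$ with no additional error. Take that error to be $\gamma/(\pi W)$, where $\gamma=10^{-5}$, and apply (b) with $t=\pi W/2$. We obtain a $\gamma$-encoding of $e^{\mathrm i\operatorname{diag}(F)}$ at the stated cost.

Apply it to the uniform superposition. The inner product of the result with the target has real part at least $1-\gamma$, so their distance is at most $\sqrt{2\gamma}<1/100$. ∎

Bernstein's inequality gives $|P'(0)|\le2r\max_{[-1/2,1/2]}|P|$ for real polynomials of degree at most $r$. The dual unit ball of this finite-dimensional normed space is the convex hull of the signed point evaluations. Hence there are finitely many $\rho_l\in[-\frac12,\frac12]$ and $\mu_l\in\mathbb R$ such that
$$\sum_l|\mu_l|\le2r,\qquad P'(0)=\sum_l\mu_lP(\rho_l)\quad\text{whenever }\deg P\le r.\tag{4}$$

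**Lemma 5.** *If $F$ has weight at most $1$ and $r\ge1$, there is $g$ of weight at most $2r$ such that $\|g-\sum_i\hat F_ia_i\|_{L^2}\le r2^{-r}$.*

*Proof.* For $|\rho|\le1$, let $N_\rho F(a)=\mathbb EF(b)$, where the $b_i$ are independent signs with means $\rho a_i$. This function has weight at most $1$. If $F^{=k}$ denotes the degree-$k$ part of the Fourier–Walsh expansion, then $N_\rho F=\sum_k\rho^kF^{=k}$.

Put $g=\sum_l\mu_lN_{\rho_l}F$. By (4),
$$g=F^{=1}+\sum_{k>r}\lambda_kF^{=k},\qquad|\lambda_k|\le2r2^{-k}\le r2^{-r}.$$
The claim follows from orthogonality and $\|F\|_{L^2}\le1$. ∎

*Proof of Theorem 2.* Rescale so that $W=1$. Then $|\hat F_i|\le1/2$, and we may assume $\epsilon\le1/2$.

Given $N\ge1$, choose $r=O(\log(2N))$ with $Nr2^{-r}\le1/100$. Apply Lemma 4 to $Ng/2$, with $g$ from Lemma 5. Since $|e^{\mathrm iu}-e^{\mathrm iv}|\le|u-v|$, we obtain a state within $1/50$ of
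$$\bigotimes_{i=1}^d\frac{e^{\mathrm iN\hat F_i/2}|{+1}\rangle+e^{-\mathrm iN\hat F_i/2}|{-1}\rangle}{\sqrt2},$$
using $O(N\log^2(2N))$ queries.

Measure all qubits in the Pauli $X$ basis, or all in the Pauli $Y$ basis. With a suitable sign convention, the outcomes for qubit $i$ have means within $1/25$ of $\cos(N\hat F_i)$ and $\sin(N\hat F_i)$. By Hoeffding's inequality and a union bound, $O(\log(2d/\delta'))$ independent runs estimate all these cosines and sines within $1/4$, except with probability $\delta'$. Since $\sqrt2/4<\sin(\pi/6)$, this determines every $N\hat F_i$ modulo $2\pi$ to within $\pi/6$.

Do this for $N=2^j$, where $0\le j\le J=\lceil\log_2(1/\epsilon)\rceil$, with $\delta'=\delta2^{j-J-1}$. All stages succeed with probability at least $1-\delta$.

We maintain an estimate of $\hat F_i$ whose error before stage $N$ is at most $\pi/(3N)$. Initially the estimate is $0$. Stage $N$ gives candidates spaced $2\pi/N$ apart, one of which is within $\pi/(6N)$ of $\hat F_i$. That candidate is within $\pi/(2N)$ of the current estimate, so it is the nearest one. Choosing it preserves the invariant.

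The final error is at most $2^{-J}\le\epsilon$. The total cost is
$$\sum_{j=0}^JO\big(2^j(j+1)^2(\log(2d/\delta)+J-j)\big)=O\big(2^JJ^2\log(2d/\delta)\big).\qquad∎$$

## B Proofs of Section 4

Rescaling $x$, we assume $c=1$. Put $\eta=\epsilon d^{-1/p}=1/R$.

### B.1 Upper Bound

It suffices to achieve coordinatewise error $\eta$. The following argument works for every $\eta\le1/2$. Take
$$m=\lceil\log_2(2/\eta)\rceil,\qquad T=\frac m{d(2m+1)^{2s}}.$$
Since $m!\ge(m/e)^m$ and $(2m+1)!\le(2m+1)^{2m}$, the right side of (2) is at most
$$\Big(\frac{eTd(2m+1)^{2s}}{8m}\Big)^m=(e/8)^m\le\eta/2.$$
The function (3) has weight at most $5\sqrt{md}\,(2m+1)^s$. Theorem 2, with accuracy $\eta/2$ and $\delta=1/3$, gives the upper bound in Theorem 3. ∎

### B.2 Lower Bound

**Lemma 6.** *Let $A,\omega>0$. On the smooth functions satisfying $M_k(f)\le A(2\omega)^k$ for all $k\ge0$, estimating $\nabla f(0)$ to $\ell_p$ error $A\omega d^{1/p}/10$ requires at least $\sqrt d/(200A)$ queries.*

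*Proof.* Let $U$ be uniform on $[-1,1]^d$, and put $\chi(y)=\prod_j(\sin y_j)/y_j$. For $b\in\{\pm1\}^d$, define
$$f_b(x)=A\,\mathbb E\sin(\omega\langle b+U,x\rangle)=A\sin(\omega\langle b,x\rangle)\,\chi(\omega x).$$
The first expression gives the derivative bounds and $\nabla f_b(0)=A\omega b$.

Let $b^j$ be $b$ with bit $j$ flipped. Then
$$|f_b(x)-f_{b^j}(x)|\le\Delta_j(x):=2A|\omega x_j\,\chi(\omega x)|.$$
The elementary inequality $(\sin u)^2/u^2\le(1+u^2/3)^{-1}$ gives $\chi(y)^2\le(1+\|y\|_2^2/3)^{-1}$. Hence $\sum_j\Delta_j(x)\le2A\sqrt{3d}$.

Defer all measurements, and let $\psi_b$ be the algorithm's state on input $f_b$. For uniform $b$, put
$$\Phi=\sum_j\mathbb E_b\operatorname{Re}\langle\psi_b,\psi_{b^j}\rangle.$$
Initially $\Phi=d$, and only queries change it. A query multiplies each basis vector $|v\rangle$ by $e^{\mathrm i\tau_vf_b(x_v)}$ with $|\tau_v|\le1$. By Cauchy–Schwarz, it changes $\Phi$ by at most
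$$\sum_{v,j}\Delta_j(x_v)\,\mathbb E_b|\psi_b(v)\psi_{b^j}(v)|\le\sum_{v,j}\Delta_j(x_v)\,\mathbb E_b|\psi_b(v)|^2\le2A\sqrt{3d}.$$

A correct output has $\ell_1$ error at most $A\omega d/10$, so its signs agree with $b$ in at least $0.9d$ coordinates. A uniformly chosen bit is therefore recovered with probability at least $0.6$.

It follows that the final trace distances $D_{b,j}=\sqrt{1-|\langle\psi_b,\psi_{b^j}\rangle|^2}$ average at least $0.2$. Since $|\langle\psi_b,\psi_{b^j}\rangle|\le1-D_{b,j}^2/2$, Jensen's inequality gives $\Phi\le0.98d$ at the end. The number of queries is thus at least $0.02d/(2A\sqrt{3d})\ge\sqrt d/(200A)$. ∎

To finish the proof of Theorem 3, set
$$L=\frac{\ln(R/40)}{1+s}\ge1,\qquad\omega=\frac{L^s}2,\qquad A=\frac{10\eta}\omega\le20\eta.$$
For every $k\ge0$,
$$\frac{A(2\omega)^k}{(k!)^s}=A\Big(\frac{L^k}{k!}\Big)^s\le20\eta\,e^{sL}\le\frac12.$$
The functions of Lemma 6 therefore lie in $\mathcal G(s,1)$, and at least $\sqrt d\,RL^s/4000$ queries are required. ∎

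## C Proofs of Section 5

### C.1 Finite Smoothness

*Proof of Theorem 4.* Put $\omega=(B/\eta)^{1/(k-1)}=R\eta$, $m=\lfloor k/2\rfloor$, and $T=1/(64d\omega^2)$. The function (3) has weight at most $40m\omega\sqrt d$. By Theorem 2, the upper bound follows once we show that $|\partial_if(0)-\hat F_i|\le\eta/2$.

If $k=2m+1$, then (2) bounds this error by $B\omega^{1-k}/64=\eta/64$.

If $k=2m$, define
$$h(u)=f(ue_i)-\sum_j\nu_j\,\mathbb Ef\big(ue_i+\sqrt{t_j}X^{(i)}\big).$$
By the first claim of Theorem 1, $h'(0)=\partial_if(0)-\hat F_i$. Lemma 3, applied to translates of $f$, gives $\|h\|_\infty\le B\omega^{-k}/64$. Also $\|h^{(k)}\|_\infty\le(1+5m)B\le6^mB$. The Landau–Kolmogorov inequality on $\mathbb R$ now gives
$$\|h'\|_\infty\le\frac\pi2\|h\|_\infty^{1-1/k}\|h^{(k)}\|_\infty^{1/k}\le\frac\pi2\cdot\frac{\sqrt6}8\,B\omega^{1-k}<\frac\eta2.$$

For the lower bound, apply Lemma 6 with frequency $\omega/40$ and amplitude $A=400/R\le1/2$. Its functions satisfy $M_k\le20\eta(\omega/20)^{k-1}\le B$, and its error threshold equals $\epsilon$. Hence $\Omega(\sqrt d\,R)$ queries are necessary. ∎

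### C.2 Hessians

We again assume $c=1$.

*Proof of the upper bound in Theorem 5.* Take $r=\lceil\log_2(2/\epsilon)\rceil$ and $h=(r+2)^{-2s}$. Using the coefficients from (4), define
$$D_jf(x)=h^{-1}\sum_l\mu_lf(x+h\rho_le_j).$$
Taylor's theorem for $u\mapsto\partial_if(ue_j)$, together with $(r+2)!\le(r+2)^{2r}$, gives
$$|\partial_iD_jf(0)-\partial_i\partial_jf(0)|\le\frac{2r}h\cdot\frac{(h/2)^{r+1}}{(r+1)!}M_{r+2}(f)\le2^{-r}\le\frac\epsilon2.$$

Let $V=2r/h$, which is polylogarithmic in $1/\epsilon$. The function $D_jf/V$ is a combination of translates of $f$ whose coefficients have absolute sum at most one. It therefore lies in $\mathcal G(s,1)$, and substituting it for $f$ in (3) preserves the weight bound.

Apply Appendix B.1 to this function, with accuracy $\epsilon/(2V)$ and $\delta=1/(3d)$. This gives column $j$ of the Hessian using $\tilde O(\sqrt d/\epsilon)$ queries. Repeat for all $d$ columns. ∎

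*Proof of the lower bound in Theorem 5.* Let $n=\lfloor d/2\rfloor$ and $D=n^2$.

**Hard functions.** For $x\in\mathbb R^n$, put $\varphi(x)=x\sin(\|x\|_2)/\|x\|_2$. Add a coordinate $e_0$, and let $S(x)=xe_0^\top-e_0x^\top$. This matrix is skew-symmetric with norm $\|x\|_2$, and $\varphi(x)$ is the projection of $e^{S(x)}e_0$ onto $\mathbb R^n$.

Duhamel's formula writes $\partial_{u_1}\cdots\partial_{u_k}e^{S(x)}$ as a sum of $k!$ integrals over a simplex of volume $1/k!$. Each integrand is a product of the matrices $S(u_j)$ and orthogonal matrices. Hence $\varphi$ and all its derivatives in unit directions have norm at most one.

For $H\in\mathbb R^{n\times n}$, define
$$f_H(x,y)=\varphi(x/2)^\top H\varphi(y/2),$$
ignoring the last variable if $d$ is odd. By the product rule, $f_H$ and all its derivatives in unit directions are bounded by $\|H\|_{\rm op}$. Thus $f_H$ satisfies the promise whenever $\|H\|_{\rm op}\le1/2$. The off-diagonal block of its Hessian at $0$ is $H/4$.

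**A prior.** The density proportional to $(\sin(z/4)/z)^4$ has variance $12$, and its Fourier transform is supported in $[-1,1]$. Draw $D$ independent samples, multiply them by $\lambda=32\epsilon$, and apply a Haar-random orthogonal transformation of $\mathbb R^D$. Regard the result as $H$.

Its density $q$ is continuous and rotation invariant. The Fourier transform of $q$ is supported in the Frobenius ball of radius $n/\lambda$, and $\mathbb E\|H\|_F\le\sqrt{12}\,\lambda n$.

Let $\Theta$ be uniform on the Frobenius unit sphere, and let $\Gamma$ be a standard Gaussian matrix. The standard bounds $\mathbb E\|\Gamma\|_{\rm op}\le2\sqrt n$ and $\mathbb E\|\Gamma\|_F\ge\sqrt{2/\pi}\,n$ give
$$\mathbb E\|\Theta\|_{\rm op}=\frac{\mathbb E\|\Gamma\|_{\rm op}}{\mathbb E\|\Gamma\|_F}\le\frac3{\sqrt n}.\tag{5}$$
Therefore $\mathbb E\|H\|_{\rm op}\le11\lambda\sqrt n$. By Markov's inequality, the promise fails with probability at most $704\epsilon\sqrt n\le1/4$. A correct algorithm thus succeeds with probability at least $1/2$ under $q$.

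**Frequencies.** Suppose the algorithm makes $Q$ queries. Run it on $f_H$ for every $H$, whether or not the promise holds, and let $P_o(H)$ be the probability of outcome $o$.

Each query multiplies each basis vector by $e^{\mathrm i\langle\Xi,H\rangle}$, for some $\Xi$ of nuclear norm at most one. So $P_o$ is a finite sum of exponentials whose frequencies have nuclear norm at most $2Q$. The Fourier transform of $P_oq$ is then supported in
$$\mathcal K=2Q\,B_*+(n/\lambda)B_F,$$
where $B_*$ and $B_F$ are the nuclear and Frobenius unit balls. Since $P_oq\ge0$, Fourier inversion gives
$$\sup P_oq\le(2\pi)^{-D}\operatorname{vol}(\mathcal K)\int P_oq.$$
Outcome $o$ is correct only if $H$ lies in a cube of side $8\epsilon$ determined by $o$. Summing over outcomes and using $\sum_oP_o=1$, we get
$$\tfrac12\le(4\epsilon/\pi)^D\operatorname{vol}(\mathcal K).\tag{6}$$

**Volume.** Urysohn's inequality states that
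$$\operatorname{vol}(\mathcal K)^{1/D}\le\operatorname{vol}(B_F)^{1/D}\,\mathbb E\max_{\Xi\in\mathcal K}\langle\Xi,\Theta\rangle.$$
Here $\operatorname{vol}(B_F)^{1/D}\le\sqrt{2\pi e}/n$, and the maximum equals $2Q\|\Theta\|_{\rm op}+n/\lambda$. Taking $D$th roots in (6) and using (5),
$$\frac12\le\frac{4\epsilon}\pi\cdot\frac{\sqrt{2\pi e}}n\Big(\frac{6Q}{\sqrt n}+\frac n\lambda\Big)\le\frac{48\epsilon Q}{n^{3/2}}+\frac14.$$
Hence $Q\ge n^{3/2}/(192\epsilon)$. ∎

### C.3 Explanations

*Proof of Proposition 1.* Put $L=\sqrt{2\ln(4/(\sigma\epsilon))}$, and let $\tau(z)$ be $z$ clipped to $[-L,L]$. Given $a$, draw independent $Y_i$ with densities $1+a_i\tau(z)/L$ relative to the standard Gaussian measure. Set $F(a)=(L/\sigma)\,\mathbb Ef(\sigma Y)$. Averaging the product of these densities against $a_i$ gives
$$\hat F_i=\sigma^{-1}\mathbb E[\tau(Z_i)f(\sigma Z)].$$
This differs from coordinate $i$ of (1) by at most $e^{-L^2/2}/\sigma=\epsilon/4$.

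Because $f$ is bounded and has a known Lipschitz bound, we can round $\sigma Y$ to a fixed finite set while changing $F$ by at most $\epsilon/4$. The rounded function has weight at most $L/\sigma$, however fine the set is. Apply Theorem 2 with accuracy $\epsilon/2$. ∎
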